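# Cardinality Constrained Cuts: A Short Facet Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given the complete graph on $n$ nodes and at least two admissible cardinalities between $1$ and $\lfloor n/2\rfloor$, consider the convex hull of the cuts whose smaller shore has an admissible cardinality. Stephan [7] showed that this polytope is full-dimensional and that each node, together with each pair of consecutive admissible cardinalities, gives rise to a facet. We prove this theorem by applying one elementary fact twice: a weight function that takes the same value on all subsets of two different sizes vanishes, boundary cases aside. The proof needs no rank computation and no information about the polytopes for a single cardinality.

## 1 Introduction and Basics

Given a graph, we obtain a cardinality constrained cut problem by prescribing a list of admissible sizes for the shores of a cut. More formally, let $K_n=(V,E)$ be the complete graph on $n$ nodes. For $U\subseteq V$, the *cut* $\delta(U)$ consists of the edges with exactly one end in $U$, and $U$ and $V\setminus U$ are its *shores*. We write $\chi^F$ for the incidence vector of a set $F$, and $y(F)$ for $\sum_{e\in F}y_e$.

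Let $c=(c_1,\dots,c_m)$ be a *cardinality sequence*, that is, a strictly increasing sequence of nonnegative integers. A cut is *feasible* if one of its shores has a cardinality that occurs in $c$. The *node cardinality constrained cut polytope* is

$$P^c_{\mathrm{Cut}}(E):=\operatorname{conv}\{\chi^{\delta(U)}\in\mathbb R^E : |U|\in\{c_1,\dots,c_m\}\}.$$

A feasible solution is *tight* for an inequality if its incidence vector attains equality.

By strengthening Grötschel's cardinality forcing inequalities [5], Stephan [7] found the inequalities

$$x(E)-(n-c_p-c_{p+1})\,x(\delta(s))\le c_pc_{p+1},\qquad s\in V,\ p\in\{1,\dots,m-1\}. \tag{1}$$

His main result [7, Theorem 3.7] says that, for $1\le c_1<\dots<c_m\le\lfloor n/2\rfloor$, the polytope is full-dimensional and each inequality (1) defines a facet. The assumption $m\ge2$ is implicit there. It is necessary, since for $m=1$ all feasible cuts have the same number of edges.

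We are aware of two earlier routes to this theorem. The proof in [7] treats one cardinality at a time. It first determines the dimension of the polytope for a single cardinality, using a facet theorem of Barahona and Mahjoub [2], and then the dimension of one of its faces. Finally it adds $n-1$ cuts of the second cardinality and checks their independence by means of block matrices, in three separate cases.

The other route uses the correspondence between cut polytopes and Boolean quadric polytopes [4], which turns affine functions of a cut into quadratic functions on $\{0,1\}^{n-1}$. For $c_{p+1}=c_p+1$, inequality (1) becomes a clique inequality of Padberg [6]. In general, the dimension of the face can be read off from the formula of Bernasconi and Egidi [3] for the Hilbert function of a symmetric subset of the cube (see also [8, Theorem 1.12]). The whole difficulty then lies in that formula.

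Our proof uses none of these results. Its ingredients are standard: Lemma 2.1 is folklore, and the comparison of cuts that differ by an exchange of two nodes appears in the proof of [7, Theorem 3.5], where it is attributed to Barahona, Grötschel, and Mahjoub [1]. The simplification comes from making the exchange for *both cardinalities at once*. This determines the coefficients directly, so the two auxiliary dimension theorems and all matrices disappear.

Section 2 contains the complete proof. Section 3, which is not needed for it, applies the same lemma to a rooted version of the polytope and to matchings.

## 2 Polyhedral Investigation of Cardinality Constrained Cuts

We begin with the only tool that we need.

**Lemma 2.1.** *Let $X$ be a finite set, and let $\ell$ be an integer with $1\le \ell<|X|$ or $\ell=|X|=1$. Suppose that $d\in\mathbb R^X$ satisfies $d(T)=\gamma$ for all $T\subseteq X$ with $|T|=\ell$. Then $d_t=\gamma/\ell$ for all $t\in X$. If $d(T)=\gamma$ also holds for some $T\subseteq X$ with $|T|\ne\ell$, then $\gamma=0$ and $d=0$.*

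*Proof.* For distinct $t,u\in X$, choose $S\subseteq X\setminus\{t,u\}$ with $|S|=\ell-1$. Then $d(S\cup\{t\})=d(S\cup\{u\})$, so $d_t=d_u$. Thus $d$ is constant with value $\gamma/\ell$. The additional equation reads $|T|\gamma/\ell=\gamma$ and forces $\gamma=0$. $\square$

**Theorem 2.2** (Stephan [7]). *Let $m\ge2$ and $1\le c_1<\dots<c_m\le\lfloor n/2\rfloor$. Then $P^c_{\mathrm{Cut}}(E)$ is full-dimensional, and inequality (1) defines a facet of it for all $s\in V$ and $p\in\{1,\dots,m-1\}$.*

*Proof.* Set $a:=c_p$, $b:=c_{p+1}$, $V^s:=V\setminus\{s\}$, and $E^s:=E\setminus\delta(s)$. Note that $n\ge 2b\ge4$.

Every cut is of the form $\delta(U)$ with $U\subseteq V^s$. With $u:=|U|$, its slack in (1) is

$$ab-u(n-u)+(n-a-b)u=(u-a)(u-b). \tag{2}$$

For a feasible cut, $u$ either occurs in $c$ or is at least $n/2\ge b$. Hence (1) is valid. The cuts with $u\in\{a,b\}$ are feasible and tight, while those with $u=n-a>b$ are feasible and not tight. Both assertions therefore follow once we show that the tight cuts affinely span a hyperplane.

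So let $wx=\beta$ be an equation satisfied by all tight cuts. After subtracting a multiple of (1), read as an equation, we may assume that $w$ vanishes on one edge of $E^s$. We have to show that $w=0$ and $\beta=0$.

Fix distinct nodes $i,j\in V^s$. Let $X:=V^s\setminus\{i,j\}$ and $d_t:=w_{it}-w_{jt}$ for $t\in X$. For every $T\subseteq X$,

$$w(\delta(T\cup\{i\}))=w(\delta(T))+w(\delta(i))-2\sum_{t\in T}w_{it},$$

and likewise with $j$ in place of $i$. If $|T|\in\{a-1,b-1\}$, both left-hand sides equal $\beta$, and subtraction gives

$$2\,d(T)=w(\delta(i))-w(\delta(j)). \tag{3}$$

The right-hand side does not depend on $T$. Lemma 2.1 applies with $\ell=b-1$, because $1\le b-1<n-3=|X|$ for $n\ge5$, and $b-1=|X|=1$ for $n=4$. It yields $d=0$. As $i$ and $j$ were arbitrary, adjacent edges of $E^s$ have equal coefficients. Consequently, $w$ vanishes on all of $E^s$.

It follows that $\sum_{t\in U}w_{st}=w(\delta(U))=\beta$ for all $U\subseteq V^s$ with $|U|\in\{a,b\}$. Since $b<n-1=|V^s|$, Lemma 2.1 with $\ell=b$ shows that $\beta=0$ and that $w$ also vanishes on $\delta(s)$. $\square$

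## 3 Extensions

Stephan [7] also considers, for a fixed node $s$, the rooted polytope

$$\bar P^c_{\mathrm{Cut}}(E):=\operatorname{conv}\{\chi^{\delta(U)} : U\subseteq V\setminus\{s\},\ |U|\in\{c_1,\dots,c_m\}\},$$

where cardinalities above $n/2$ are meaningful. Our argument carries over.

**Corollary 3.1.** *Let $m\ge3$ and $0\le c_1<\dots<c_m\le n-1$. Suppose that $1\le c_p<c_{p+1}\le n-2$ and $(c_p,c_{p+1})\ne(1,n-2)$. Then $\bar P^c_{\mathrm{Cut}}(E)$ is full-dimensional, and inequality (1) for this $p$ and the root $s$ defines a facet of it.*

*Proof.* Let $a:=c_p$ and $b:=c_{p+1}$. By (2), the inequality is valid, and any third cardinality in $c$ gives a cut that is not tight. At least one of $a-1$ and $b-1$ lies strictly between $0$ and $n-3$. Take it as $\ell$ when applying Lemma 2.1 to (3). The rest of the proof of Theorem 2.2 is unchanged. $\square$

The other facet theorem proved in [7] for general cardinality sequences concerns the convex hull $P^c_{\mathrm{MATCH}}(E)$ of the matchings of $K_n$ whose cardinality occurs in $c$. The proof below uses the same tight matchings as [7], but Lemma 2.1 removes the case distinctions. We write $E(W)$ for the set of edges with both ends in $W$.

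**Theorem 3.2** ([7, Theorem 3.2]). *Let $c_1\ge1$ and $c_m\le\lfloor n/2\rfloor-1$. Let $W_1,\dots,W_k\subseteq V$ be disjoint sets of odd cardinality, $F:=\bigcup_i E(W_i)$, and $r:=\sum_i(|W_i|-1)/2$. If $a:=c_p<r<c_{p+1}=:b$, then*

$$(b-r)\,x(F)-(r-a)\,x(E\setminus F)\le a(b-r) \tag{4}$$

*defines a facet of $P^c_{\mathrm{MATCH}}(E)$.*

*Proof.* A matching $M$ has at most $r$ edges in $F$. The left-hand side of (4) is at most $(b-r)|M|$, which settles $|M|\le a$. It also equals $(b-a)|M\cap F|-(r-a)|M|$, which settles $|M|\ge b$. Thus (4) is valid. Let $wx=\beta$ hold for all tight matchings.

Every $e\in F$ lies in a matching $M\subseteq F$ with $r$ edges. All $a$-subsets of $M$ are tight, so $w_e=\beta/a$ by Lemma 2.1.

Now let $e\in E\setminus F$. No $W_i$ contains both ends of $e$, so some matching $M\subseteq F$ with $r$ edges avoids both ends. Since $2(b+1)\le n$, we can extend $M$ to a matching with $b+1$ edges by adding a set $M'$ that contains $e$. Necessarily $M'\subseteq E\setminus F$. Each $(b-r)$-subset of $M'$ forms a tight matching together with $M$. Hence Lemma 2.1 gives $w_e=(\beta-r\beta/a)/(b-r)$.

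Therefore $wx=\beta$ is $\beta/(a(b-r))$ times (4), read as an equation, and the tight matchings affinely span a hyperplane. Finally, an edge of $M'$ together with $a-1$ edges of $M$ is a feasible matching that is not tight. $\square$
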